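# Polynomial Indices in Common Mechanism Regression: How Many Sites Do Low-Degree Estimators Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating river discharge from satellite images requires pooling a few measurements from each of many sites. Common mechanism regression (CMR) does so with a shared linear combination of $B$ spectral bands, followed by a local regression on $P$ pixels. We determine the cost of making the shared part nonlinear. We assume Gaussian pixels, a known centered polynomial nonlinearity, $2\le T\le P$ samples per site, Gaussian label noise of fixed positive variance, and large $B$. Bounds are for the worst distribution of local regressors.

Statistically the nonlinearity is free: of order $1+BP/T^2$ sites are necessary and sufficient. Now suppose that the lowest Hermite component of the polynomial has degree $k$, that its square has a linear component, and that $T\le B^{k-1/2}$. Then low-degree estimators need $1+BP/T^{2k/(2k-1)}$ sites, and a polynomial-time estimator succeeds with this many, both up to logarithmic factors. We also find the threshold for the remaining $T\le P$ and the remaining polynomials, for some of them assuming that $P$ exceeds a power of $B$. The two thresholds coincide exactly when $k=1$.

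## 1 Introduction

Flood warning depends on discharge measurements, and many rivers have few of them. Gigi et al. [1] proposed to learn from many poorly measured sites at once. In their common mechanism regression (CMR), one shared index turns the spectrum of each pixel into a number, and each site weighs its pixels in its own way. They asked whether such a model can be learned efficiently, and showed that a spectral method recovers a linear index. With $B$ bands, $P$ pixels and $T\le P$ samples per site, their later analysis [2] needs $BP/T^2$ sites, up to logarithmic factors.

The water indices used in practice are not linear [3], and [1] closes by proposing a nonlinear version of CMR. We ask how far efficient learning extends in this direction, and answer for polynomial indices. The number of sites that carries enough information does not change. The number that low-degree estimators need does change, unless the index has a linear component. For one simple cubic index and $T\le B^{3/2}$, the factor $T^{-2}$ becomes $T^{-4/3}$. We prove both sides of this threshold. Our lower bounds assume label noise, and our upper bounds hold with or without it.

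Recent work gives sharp statistical rates for learning a shared subspace of vector-valued features [4, 5]. A single site of our model is a convolutional network with one filter, as studied in [6]. The closest computational results concern single-index models. There the lowest Hermite degree governs online gradient descent [7], but transforming the labels can remove this obstacle [8, 9]. In particular, every fixed polynomial link can be learned efficiently from nearly linearly many samples. Defilippis et al. [10] show that heavy label noise opens a gap again.

In CMR the other pixels act as such noise, and the unknown local weights raise a second obstacle. Two kinds of signal remain: one in squared labels, and one in pairs of samples from the same site. The fractional exponent comes from using the first to start an iteration on the second. This uses power iteration with side information [11], partial traces [12, 9], and sample splitting within sites [4].

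Our main contribution is the lower bound. In the fractional regime, detecting the signal is easier than estimating it, so bounds for testing against pure noise, such as those in [9], cannot locate the threshold. We build on the cumulant method of Schramm and Wein [13] and, like Even, Giraud and Verzelen [14], condition on a latent variable. These works, and the overlap criterion of Tsirkas, Wang and Zadik [15], treat additive Gaussian or Bernoulli observations, which ours are not. We add three ingredients:

- a higher-order Cramér–Rao inequality that takes the place of additive noise;
- a bound on what the labels reveal about groups of pixels;
- a count of cumulants that works at every overlap between $B^{-1/2}$ and $1$.

Low-degree bounds are unconditional statements about a broad class of estimators. For general polynomial-time algorithms they are evidence only, and that inference has counterexamples [16].

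## 2 Nonlinear Common Mechanism Regression

There are $I$ sites with $T$ images each. Image $t$ of site $i$ has pixels $x_{it1},\dots,x_{itP}\in\mathbb R^B$ and label

$$y_{it}=\sum_{p=1}^P v_{ip}\,\phi(w^\top x_{itp})+\sigma\xi_{it}. \tag{1}$$

The unit vector $w$ is shared. The pixels and the $\xi_{it}$ are independent standard Gaussians. The local regressors $v_i\in\mathbb R^P$ are unobserved, i.i.d., and independent of everything else. We call their law *admissible* if $\mathbb E\|v_i\|^2=1$ and $\mathbb E\|v_i\|^4\le2$. The index $\phi$ is a known polynomial of degree $d$ with $\mathbb E\phi(G)=0$ and $\mathbb E\phi(G)^2=1$, where $G\sim N(0,1)$. The model of [1] is $\phi(z)=z$ with $\sigma=0$.

Throughout, $B\ge2$ and $2\le T\le P$. Constants $C,c$ depend only on $\phi$ and $\sigma$. The norm $\|\cdot\|$ of a vector, matrix or tensor is Euclidean. Since the sign of $w$ need not be identifiable, we estimate $ww^\top$. The zero estimator has squared error $1$.

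Let $h_r$ be the orthonormal Hermite polynomials. Two integers describe the index:

$$k=\min\{r\ge1:\mathbb E[\phi h_r]\ne0\},\qquad m=\min\{r\ge1:\mathbb E[\phi^2h_r]\ne0\}.$$

Define

$$I_{\rm stat}=\frac{BP}{T^2},\qquad I_{\rm comp}=\Gamma\, I_{\rm stat},\qquad
\Gamma=\begin{cases}\min\{B^{k-1},\,T^{\frac{2k-2}{2k-1}}\}&m=1,\\[2pt] \min\{B^{k-1},\,TB^{\frac m2-1}\}&m\ge2.\end{cases}$$

An estimator has *degree $D$* if its entries are polynomials of degree at most $D$ in the pixels. Their coefficients may be arbitrary measurable functions of all the labels, so any clipping or normalization of the labels is allowed.

The lower bound uses the following *paired prior*. Take $w$ uniform on $\{\pm B^{-1/2}\}^B$. For $l\le\lfloor P/2\rfloor$, put

$$v_{i,2l-1}=-v_{i,2l}=\eta\,\varepsilon_{il},\qquad \eta=(2\lfloor P/2\rfloor)^{-1/2},$$

with independent uniform signs $\varepsilon_{il}$. If $P$ is odd, put $v_{iP}=0$. Then $\|v_i\|=1$, so the law is admissible. Finally, let $m_0=2$ if $\phi$ is even or odd, and $m_0=1$ otherwise. Note that $m\ge m_0$.

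**Theorem 1 (low-degree lower bound).** *Let $\sigma>0$ and $P\ge B^{(m-m_0)/4}$. Under the paired prior, every estimator $F$ of degree $D\ge1$ satisfies*

$$\mathbb E\|F-ww^\top\|^2\ \ge\ 1-\big(D\log(BP)\big)^C\Big(\frac1B+\frac I{I_{\rm comp}}\Big).$$

**Theorem 2 (matching estimator).** *Let $\sigma\ge0$, $0<\epsilon<1$ and $I\ge C\epsilon^{-1}(\log B)^2(1+I_{\rm comp})$. There is an estimator $F$ of degree $O(\log B)$, computable in polynomial time for fixed $\phi$, such that $\mathbb E\|F-ww^\top\|^2\le\epsilon$ for every unit $w$ and every admissible law.*

**Theorem 3 (statistical threshold).**

*(a) Let $\sigma\ge0$ and $0<\epsilon<1$. If $I\ge C_\epsilon(1+I_{\rm stat})$, an exhaustive search has expected squared error at most $\epsilon$ for every unit $w$ and every admissible law.*

*(b) Let $\sigma>0$, let $w$ be uniform on $\{\pm B^{-1/2}\}^B$, and let $v_i\sim N(0,\mathrm{Id}/P)$, which is admissible. Every estimator has expected squared error at least $1-C(1/B+I/I_{\rm stat})$.*

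If $k=1$ then $\Gamma=1$. If $k\ge2$ then $\Gamma\ge\min\{B,T^{2/3}\}$, and Theorems 1 and 3(a) exhibit the gap on the same prior.

The condition on $P$ is vacuous when $m=1$, which is the generic case for given $k$ and $d>k$. It is also vacuous for every Hermite polynomial. For $m=1$ and $T\le B^{k-1/2}$,

$$I_{\rm comp}=BP/T^{2k/(2k-1)}.$$

The proofs of Theorems 1 and 2 turn on the quantities

$$\Psi(q)=\frac{T^2}Pq^{2k}+\frac TPq^m,\qquad 
q_*=\begin{cases}\max\{B^{-1/2},T^{-1/(2k-1)}\}&m=1,\\ B^{-1/2}&m\ge2.\end{cases}$$

Informally, $\Psi(q)$ is the signal that one site offers to an estimate whose squared overlap with $w$ is $q$, and progress is hardest at $q_*$. We have

$$Bq_*^2/\Psi(q_*)\ge I_{\rm comp}/2. \tag{2}$$

For $m\ge2$ this follows by substitution. For $m=1$, use $Tq_*\le T^2q_*^{2k}$.

We use Gaussian hypercontractivity [17, Theorem 5.10] throughout. If $f$ is a polynomial of degree at most $n$ in standard Gaussians and $p\ge2$, then

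$$\|f\|_p\le(p-1)^{n/2}\|f\|_2. \tag{3}$$

By Minkowski's inequality this also holds for vector-valued $f$. Norms $\|\cdot\|_p$ always refer to Gaussian measure.

### 2.1 Proof of Theorem 1

We write $\Lambda$ for a quantity $(D\log(BP))^C$ whose exponent may change from line to line. For $1\le r\le D$, factors such as $C^r$, $r!$ and the number of partitions of $r+2$ objects are at most $\Lambda^r$. We may assume $I\le I_{\rm comp}$, and hence $I\le B^kP$.

**Conditioning on the labels.** Put $Z_{itp}=w^\top x_{itp}$. Within one image, write $\Phi_l=\phi(Z_{2l-1})-\phi(Z_{2l})$. The label is $\eta\sum_l\varepsilon_{il}\Phi_l+\sigma\xi$, and the $\Phi_l$ are independent and symmetric. So the labels are i.i.d. and independent of $(w,\varepsilon)$. Let $\varrho$ be their density, and let $g$ be the density of $N(0,\sigma^2)$.

Let $L=C\log(BP)$ with $C$ large. Call a label $y$ *typical* if $|y|\le L^d$ and $\varrho(y)\ge e^{-L}$. By (3) and Markov's inequality, a label is atypical with probability at most $(1+2L^d)e^{-L}$. Hence all labels are typical with probability at least $1-1/B$. Fix such labels, and write $\mathbb E_y$ for expectation given them.

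Given also $(w,\varepsilon)$, the images are independent. Image $a=(i,t)$ has density

$$\pi_a(X)=\gamma(X)\,g\big(y_a-\bar y_a(X)\big)/\varrho(y_a)\le e^{2L}\gamma(X),$$

where $\gamma$ is the standard Gaussian density and $\bar y_a$ is the noiseless label. For a polynomial $f$ of degree at most $n$ in one image, $n\ge1$, this gives

$$\|f\|_{L^2(\pi_a)}\le\|f\|_{L^{2L}(\pi_a)}\le e\|f\|_{2L}\le\Lambda^n\|f\|_2. \tag{4}$$

**Lemma 1.** *For $1\le R\le D$ and every polynomial $f$ in the pixels, $\|\mathbb E_y\nabla^Rf\|^2\le\Lambda^R\,\mathbb E_yf^2$.*

*Proof.* By Jensen's inequality we may also condition on $(w,\varepsilon)$, so that the density is $\pi=\prod_a\pi_a$. For a constant tensor $A$, integration by parts gives

$$\langle A,\mathbb E_\pi\nabla^Rf\rangle=(-1)^R\,\mathbb E_\pi\big[f\,\langle A,\nabla^R\pi\rangle/\pi\big].$$

It suffices to bound the $L^2(\pi)$ norm of $\langle A,\nabla^R\pi\rangle/\pi$ by $\Lambda^R\|A\|$.

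Consider one image first. For a polynomial vector field $Q$ of degree at most $n=2dD$, define

$$\mathcal DQ=-\frac{\operatorname{div}(\pi_aQ)}{\pi_a}=\big(\langle X,Q\rangle-\operatorname{div}Q\big)-\sigma^{-2}(y_a-\bar y_a)\langle\nabla\bar y_a,Q\rangle.$$

The first term is the Gaussian adjoint of the gradient applied to $Q$. Its $L^2$ norm is at most $\sqrt{n+1}\,\|Q\|_2$, because $\|\nabla h\|_2\le\sqrt{n+1}\,\|h\|_2$ for $h$ of degree at most $n+1$. By Hölder's inequality, the $L^2$ norm of the second term is at most

$$\sigma^{-2}\|y_a-\bar y_a\|_{4n+4}\,\|\nabla\bar y_a\|_{4n+4}\,\|Q\|_{2+2/n}\le\Lambda\|Q\|_2.$$

Here we used (3), $|y_a|\le L^d$, $\|\bar y_a\|_2=1$, $\|\nabla\bar y_a\|_2^2\le d$ and $(1+2/n)^{n/2}\le e$.

The operator $\mathcal D$ raises degrees by less than $2d$. Apply it to each index in turn of a constant tensor $A$ of order $1\le r\le D$, and then use (4). This shows that the map $A\mapsto\langle A,\nabla^r\pi_a\rangle/\pi_a$ into $L^2(\pi_a)$ has norm at most $\Lambda^r$. Its values have mean zero.

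For the product density, split $A$ into blocks $A_{\mathbf a}$ indexed by sequences $\mathbf a$ of $R$ images. Each block is mapped by a tensor product of the one-image maps, so its contribution has norm at most $\Lambda^R\|A_{\mathbf a}\|$. Contributions involving different sets of images are orthogonal, by independence and the mean-zero property. At most $R^R$ sequences involve a given set. The total squared norm is therefore at most $R^R\Lambda^{2R}\|A\|^2$. ∎

**What the labels reveal about one site.** Fix a site $i$. For a multi-index $\alpha\in\mathbb N^{T\times P}$, let

$$\zeta_\alpha=\mathbb E_y\prod_{t,p}h_{\alpha_{tp}}(Z_{itp}).$$

If $\alpha$ involves an unpaired last pixel then $\zeta_\alpha=0$, so we ignore that pixel.

A *cell* $(t,l)$ is pair $l$ in image $t$, and $\alpha^{tl}\in\mathbb N^2$ is the corresponding part of $\alpha$. The cell is *active* if $\alpha^{tl}\ne0$. It is *isolated* if it is active and pair $l$ is active in no other image. Put

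$$(k_1,k_2,k_3,k_4)=(k,\ \min\{m,2k\},\ 1,\ m_0).$$

For an active cell, let $j_{tl}$ be the least $j\in\{1,2,3,4\}$ with $|\alpha^{tl}|\ge k_j$. If the cell is isolated, we require in addition that $j$ be even.

**Lemma 2.** *Let $1\le|\alpha|=r\le D$. If some $j_{tl}$ does not exist, then $\zeta_\alpha=0$. Otherwise*

$$\zeta_\alpha^2\le\Lambda^r\prod_{(t,l)\text{ active}}P^{-j_{tl}}.$$

*Proof.* Let $\mathcal A_t$ be the set of pairs active in image $t$. Let $h^{(t)}$ be the Hermite product for that image, and $r_t$ its degree. For $u\in[-\eta,\eta]^{\mathcal A_t}$, define the Gaussian expectation

$$f_t(u)=\frac{\mathbb E[h^{(t)}g(x-\Delta)]}{\varrho(y_{it})},\qquad x=y_{it}-\eta\sum_l\Phi_l,\qquad\Delta=\sum_{l\in\mathcal A_t}(u_l-\eta)\Phi_l.$$

The signs are uniform given the labels, and by symmetry the signs of inactive pairs do not matter. Hence

$$\zeta_\alpha=\mathbb E_\varepsilon\prod_tf_t\big((\eta\varepsilon_{il})_{l\in\mathcal A_t}\big).$$

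Images with $r_t=0$ contribute the factor $1$. The sign of an isolated cell occurs in only one factor. We may therefore replace $f_t$ by $\bar f_t$, its even part in each isolated coordinate.

If $j_{tl}$ does not exist, then the cell is isolated, $|\alpha^{tl}|=1$, and $\phi$ is even or odd. Negating both Gaussians of the cell shows that $f_t$ is zero or odd in $u_l$. So $\bar f_t=0$.

Now assume that all $j_{tl}$ exist. We claim that $\partial_l^j\bar f_t$ vanishes on $\{u_l=0\}$ for $0\le j<j_{tl}$. On that hyperplane $x-\Delta$ does not depend on pair $l$, so $\partial_l^jf_t$ has the factor $\mathbb E[h_{\alpha^{tl}}\Phi_l^j]$. This factor vanishes for $j=0$. It also vanishes for $j\in\{1,2\}$ when $|\alpha^{tl}|<k_j$, because all nonconstant Hermite components of $\Phi_l^j$ have degree at least $k_j$. The remaining cases are odd $j$ at isolated cells, where $\bar f_t$ is even. This proves the claim.

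Taylor's theorem, applied in one coordinate at a time, now gives

$$\sup|\bar f_t|\le\eta^J\sup\Big|\Big(\prod_{l\in\mathcal A_t}\partial_l^{j_{tl}}\Big)f_t\Big|,\qquad J=\sum_{l\in\mathcal A_t}j_{tl}\le4r_t. \tag{5}$$

The derivative equals $\mathbb E[Hg(x-\Delta)]/\varrho(y_{it})$, where

$$H=\sigma^{-J}h^{(t)}\,\sqrt{J!}\,h_J\Big(\frac{x-\Delta}\sigma\Big)\prod_{l\in\mathcal A_t}\Phi_l^{j_{tl}}.$$

This polynomial has degree at most $Cr_t$. Hölder's inequality, (3) and the bound $\sqrt{J!}\,|h_J(z)|\le(|z|+\sqrt J)^J$ give $\|H\|_2\le\Lambda^{r_t}$.

Next,

$$g(x-\Delta)\le e^2g(x)+\sigma^{-1}\big(e^{-L}+\mathbf 1\{|\Delta|>\sigma/\sqrt L\}\big). \tag{6}$$

Indeed, if $|\Delta|\le\sigma/\sqrt L$ and $|x-\Delta|\le\sigma\sqrt{2L}$, then $x^2-(x-\Delta)^2\le4\sigma^2$. In all other cases the second term suffices.

We have $\|\Delta\|_2^2\le16D/P$. Suppose $P\ge P_0:=16e^2(2L)^dDL/\sigma^2$. Then (3) and Markov's inequality give $\Pr(|\Delta|>\sigma/\sqrt L)\le e^{-2L}$. Apply (4) to the first term of (6), and apply Cauchy–Schwarz and $\varrho(y_{it})\ge e^{-L}$ to the second. The derivative in (5) is then at most $\Lambda^{r_t}$. Multiplying over $t$ and using $\eta^2\le2/P$ proves the lemma in this case.

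If $P<P_0$, then $\prod P^{-j_{tl}}\ge P_0^{-4r}\ge\Lambda^{-r}$, while (4) gives $|\zeta_\alpha|\le\Lambda^r$ directly. ∎

Collect all $Z_{itp}$ in one vector $Z$, and define

$$K(u)=\log\mathbb E_ye^{\langle u,Z\rangle}-\tfrac12\|u\|^2,\qquad K^{(r)}=\nabla^rK(0).$$

**Lemma 3.** *If $B^{-1/2}\le s\le1$ and $\Psi(s)\le1$, then $s^r\|K^{(r)}\|^2\le\Lambda^rI\,\Psi(s)$ for $1\le r\le D$.*

*Proof.* Consider one site. By Lemma 2, $s^r\zeta_\alpha^2$ is at most $\Lambda^r$ times a product over active cells. An isolated cell contributes at most $a$ and any other active cell at most $b$, where

$$a=\frac{s^{k_2}}{P^2}+\frac{s^{m_0}}{P^4},\qquad b=\frac{s^k}P+\frac{s^{k_2}}{P^2}+\frac s{P^3}.$$

A given set of active cells comes from at most $(2r)^r$ multi-indices of degree $r$. Each pair is active in no image, in one image, or in $n\ge2$ images. Since $Tb\le3$,

$$s^r\sum_{|\alpha|=r}\zeta_\alpha^2\le\Lambda^r\Big[\Big(1+Ta+\sum_{n\ge2}\frac{(Tb)^n}{n!}\Big)^P-1\Big]\le\Lambda^r\big[e^{CP(Ta+T^2b^2)}-1\big].$$

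Using $T\le P$, $s\le1$ and $m_0\le2$,

$$P(Ta+T^2b^2)\le C\Big(\frac{T^2s^{2k}}P+\frac{Ts^{k_2}}P+\frac{Ts^{m_0}}{P^3}\Big)\le C\Psi(s).$$

The last step uses $k_2\in\{m,2k\}$ and $s^{m-m_0}\ge B^{-(m-m_0)/2}\ge P^{-2}$. As $\Psi(s)\le1$, we obtain $s^r\sum_{|\alpha|=r}\zeta_\alpha^2\le\Lambda^r\Psi(s)$.

The blocks of $Z$ belonging to different sites are independent given the labels. Thus $K=\sum_iK_i$ in disjoint sets of variables, and $\|K^{(r)}\|^2=\sum_i\|K_i^{(r)}\|^2$. Also

$$e^{K_i(u)}=\sum_\alpha\zeta_\alpha u^\alpha/\sqrt{\alpha!}.$$

The $r$-th derivative $N^{(r)}$ of this function at zero has squared norm $r!\sum_{|\alpha|=r}\zeta_\alpha^2$. By the chain rule, $K_i^{(r)}$ is a sum over partitions $\Pi$ of $\{1,\dots,r\}$ of the tensors $\pm(|\Pi|-1)!\bigotimes_{S\in\Pi}N^{(|S|)}$. Hence

$$s^r\|K_i^{(r)}\|^2\le\Lambda^r\max_{n\ge1}\Psi(s)^n=\Lambda^r\Psi(s).\qquad∎$$

**From the sites to the shared vector.** Let $X$ now denote the $B\times ITP$ matrix of all pixels. For a matrix $M$ of the same size, put

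$$\Theta(M)=\frac{\mathbb E_y[ww^\top e^{\langle M,X\rangle}]}{\mathbb E_ye^{\langle M,X\rangle}},\qquad\kappa_R=\nabla^R\Theta(0).$$

**Lemma 4.** *For every $q\in[B^{-1/2},1]$ and $1\le R\le D$,*

$$\|\kappa_R\|^2\le\Lambda^R\max_\Pi\prod_{S\in\Pi}\frac{q^{|S|}\|K^{(|S|)}\|^2}{Bq^2},$$

*where $\Pi$ ranges over partitions of $\{1,\dots,R\}$.*

*Proof.* Given the labels, $w$ is still uniform and independent of $Z$. Given also $w$ and $Z$, the part of $X$ orthogonal to $w$ is standard Gaussian. Therefore

$$\mathbb E_y[e^{\langle M,X\rangle}\mid w]=e^{\|M\|^2/2+K(M^\top w)},\qquad\Theta(M)=\frac{\mathbb E_w[ww^\top e^{K(M^\top w)}]}{\mathbb E_we^{K(M^\top w)}}.$$

Near zero, this ratio expands in joint cumulants as $\sum_{n\ge0}\operatorname{cum}(ww^\top,K,\dots,K)/n!$, with $n$ copies of $K(M^\top w)$. So the entry of $\kappa_R$ at $(a,a';(b_1,c_1),\dots,(b_R,c_R))$ is

$$\sum_\Pi\operatorname{cum}\Big(w_aw_{a'},\Big(\prod_{j\in S}w_{b_j}\Big)_{S\in\Pi}\Big)\prod_{S\in\Pi}K^{(|S|)}_{(c_j)_{j\in S}}. \tag{7}$$

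Fix $\Pi$ with $n$ blocks. By the moment–cumulant formula, each cumulant in (7) has absolute value at most $\Lambda^RB^{-(R+2)/2}$. Suppose it is nonzero, and let $V$ be the number of distinct values among $a,a',b_1,\dots,b_R$. Two bounds hold.

1. Every value occurs an even number of times, since negating one coordinate of $w$ preserves its law. Hence $V\le(R+2)/2$.
2. The hypergraph with edges $\{a,a'\}$ and $\{b_j:j\in S\}$, $S\in\Pi$, is connected, since a joint cumulant of two independent groups vanishes. Hence $V\le R+2-n$.

At most $\Lambda^RB^V$ tuples take at most $V$ distinct values. The squared cumulants for $\Pi$ therefore sum to at most $\Lambda^R\min\{B^{-(R+2)/2},B^{-n}\}$. Write $q=B^{-\tau/2}$ with $\tau\in[0,1]$. Then

$$\min\{B^{-(R+2)/2},B^{-n}\}\le B^{-\tau(R+2)/2}B^{-(1-\tau)n}=q^{R+2}(Bq^2)^{-n}.$$

The term of (7) for $\Pi$ is a tensor product, so its norm is the product of the norms of its factors. Summing over $\Pi$ finishes the proof. ∎

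**Conclusion of the proof.** Differentiate the identity $\mathbb E_y[ww^\top e^{\langle M,X\rangle}]=\Theta(M)\,\mathbb E_ye^{\langle M,X\rangle}$ at zero by the Leibniz rule. For monomials, and hence for every $F$ of degree $D$, this gives

$$\mathbb E_y\langle ww^\top,F\rangle=\sum_{R=0}^D\frac1{R!}\langle\kappa_R,\mathbb E_y\nabla^RF\rangle.$$

Apply this to $F_0=F-\mathbb E_yF$, and apply Lemma 1 to each entry. We get

$$\mathbb E_y\langle ww^\top,F_0\rangle\le\theta\,(\mathbb E_y\|F_0\|^2)^{1/2},\qquad\theta=\sum_{R=1}^D\Lambda^R\|\kappa_R\|.$$

The total variance of $ww^\top$ is $1-1/B$. Completing the square yields

$$\mathbb E_y\|F-ww^\top\|^2\ge1-1/B-\theta^2. \tag{8}$$

Let $q,s\in[B^{-1/2},1]$ and $\beta=I\Psi(s)/(Bq^2)$. If $\Psi(s)\le1$ and $\beta\le1$, then Lemmas 3 and 4 give

$$\theta\le\sqrt\beta\sum_{R=1}^D(\Lambda_0q/s)^{R/2},$$

where $\Lambda_0=(D\log(BP))^C$ does not depend on $q$ or $s$. Put $\lambda=4\Lambda_0$ and choose

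$$q=\max\{q_*/(2\lambda),\,B^{-1/2}\},\qquad s=\lambda q.$$

We may assume $\lambda^2\le B$, since otherwise the theorem is trivial. Then $s\le1$. Since $s\le\lambda q_*$ and $q\ge q_*/(2\lambda)$, inequality (2) gives

$$\beta\le8\lambda^{2k+m+2}\,I/I_{\rm comp}.$$

Again we may assume that the right side is at most $1$.

It remains to check that $\Psi(s)\le1$. If $q=B^{-1/2}$, then $\Psi(s)\le I\Psi(s)=\beta\le1$. Otherwise $m=1$, $q_*=T^{-1/(2k-1)}$ and $s=q_*/2$, so $\Psi(s)\le\Psi(q_*)/2=Tq_*/P\le1$.

Thus $\theta^2\le\beta$. Averaging (8) over typical labels proves Theorem 1. ∎

### 2.2 Proof of Theorem 2

Let $H_r(x)$ be the symmetric Hermite tensor, defined by $\langle H_r(x),u^{\otimes r}\rangle=h_r(u^\top x)$ for unit $u$. For standard Gaussian $x$ it satisfies

$$\mathbb E\langle H_r(x),A\rangle^2\le\|A\|^2,\qquad\mathbb E[f(w^\top x)H_r(x)]=\mathbb E[fh_r]\,w^{\otimes r}.$$

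Put $T_0=\lfloor T/2\rfloor$. At each site form

$$U_i=\frac{\sum_{t,p}y_{it}^2H_m(x_{itp})}{T\,\mathbb E[\phi^2h_m]},\qquad S_{ip}=\frac{\sum_{t\le T_0}y_{it}H_k(x_{itp})}{T_0\,\mathbb E[\phi h_k]},\qquad V_i=\sum_pS_{ip}\otimes S'_{ip},$$

where $S'_{ip}$ is defined like $S_{ip}$ from the next $T_0$ samples. For a linear index, $V_i$ is a split-sample version of the site matrix in [1].

Fix $\delta>0$. Say that a random tensor $Y$ of order $r$ has *noise level* $\nu$ if $\mathbb EY=w^{\otimes r}$ and

$$\mathbb E\langle Y,A\rangle^2\le(1+\delta)\langle w^{\otimes r},A\rangle^2+\nu\|A\|^2\quad\text{for all }A.$$

Taking the trace over two indices multiplies the noise level by at most $B$, as one sees by testing against $A\otimes\mathrm{Id}$.

**Lemma 5.** *The averages $U$ and $V$ of $U_i$ and $V_i$ over $N\ge1/\delta$ sites have noise levels $CP/(NT)$ and $CP/(NT^2)$, respectively.*

*Proof.* Condition on $v_i$. The pixels are independent and $\phi$ is centered, so the conditional means are $\|v_i\|^2w^{\otimes m}$ and $\|v_i\|^2w^{\otimes2k}$. Since $\operatorname{Var}\|v_i\|^2\le1$, these means account for the term with $1+\delta$. It remains to bound the conditional variances for $\|A\|=1$.

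By Cauchy–Schwarz and (3), the variable $y_{it}^2\sum_p\langle H_m(x_{itp}),A\rangle$ has second moment at most $CP(1+\|v_i\|^4)$. This proves the claim for $U$.

For $V$, arrange the $S_{ip}$ as the columns of a $B^k\times P$ matrix $w^{\otimes k}v_i^\top+E$, and define $E'$ likewise. The same argument shows that $E$ and $E'$ have covariance at most $\rho\,\mathrm{Id}$, with $\rho=C(1+\|v_i\|^2)/T$. They are independent and centered. Viewing $A$ as a $B^k\times B^k$ matrix, the centered part of $\langle V_i,A\rangle$ is

$$\langle E,Aw^{\otimes k}v_i^\top\rangle+\langle E',A^\top w^{\otimes k}v_i^\top\rangle+\langle E,AE'\rangle.$$

Its variance is at most $2\rho\|v_i\|^2+\rho^2P$. The expectation of this bound is at most $CP/T^2$, because $T\le P$. ∎

**Lemma 6.** *Let $\delta\log B\le c$. Suppose we can draw independent copies of either*

*(a) a matrix with noise level $\delta/B$; or*

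*(b) a vector with noise level $\delta/(qB)$ and a tensor of fixed order $r\ge3$ with noise level $\delta q^{r-2}/B$, for some $q\in[B^{-1/2},1]$.*

*Then a multilinear function $F$ of $O(\log B)$ copies, computable in polynomial time, satisfies $\mathbb E\|F-ww^\top\|^2\le C\delta\log B$.*

*Proof.* In both cases $F$ will be unbiased, so it suffices to show $\mathbb E\|F\|^2\le1+C\delta\log B$.

(a) Let $F_j=Y_j\cdots Y_1$ be a product of copies. Then $\mathbb E\|F_j\|^2\le a_j$ and $\mathbb E\|w^\top F_j\|^2\le b_j$, where $a_0=B$, $b_0=1$ and

$$a_{j+1}=(1+\delta)b_j+\delta a_j,\qquad b_{j+1}=(1+\delta)b_j+\delta a_j/B.$$

These recursions give $a_j\le Bb_j$, and hence $b_j\le e^{2\delta j}$. It follows that $a_j\le\delta^jB+\frac{1+\delta}{1-\delta}e^{2\delta j}$. Take $j=\lceil\log_2B\rceil+1$.

(b) Put $n=r-1$, and let $u_0$ be the given vector. Obtain $u_{j+1}$ by contracting a fresh tensor with $n$ independent copies of $u_j$. Then $\mathbb Eu_j=w$. By induction,

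$$\mathbb E\langle u_j,z\rangle^2\le b_j\langle w,z\rangle^2+(e_j/B)\|z\|^2\quad\text{for all }z,$$

where $b_0=1+\delta$, $e_0=\delta/q$ and

$$b_{j+1}=(1+\delta)(b_j+e_j/B)^n,\qquad e_{j+1}=\delta q^{n-1}(b_j+e_j)^n.$$

Let $J$ be the least integer with $n^J\ge1+\log_2B$. We show by induction that for $j\le J$,

$$e_j\le\max\{4^n\delta,\ (\delta/q)2^{1-n^j}\},\qquad\log b_j\le C\delta(1+n+\dots+n^j).$$

For small $c$ we have $4^n\delta\le1$, and the second bound implies $b_j\le2$. If $e_j\le2$, then $e_{j+1}\le4^n\delta$. Otherwise $2qe_j\le2^{-n^j}$, so

$$e_{j+1}\le(\delta/q)(2qe_j)^n\le(\delta/q)2^{-n^{j+1}}.$$

Also $e_j/B\le4^n\delta$, so $\log b_{j+1}\le n\log b_j+C\delta$. This completes the induction.

Consequently $\mathbb E\|u_J\|^2\le b_J+e_J\le1+C\delta\log B$. Take $F=u_Ju_J'^\top$ with two independent copies. This uses $O(n^J)=O(\log B)$ draws. ∎

Set $\delta=c\epsilon/\log B$ and split the sites into batches of size $N=\lceil C(1+I_{\rm comp})/\delta\rceil$. Each batch supplies one draw. By Lemma 5, one of the following cases applies.

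- **$\Gamma=B^{k-1}$.** Here $V$ has noise level $\delta B^{-k}$. Take $k-1$ traces and apply Lemma 6(a).
- **$\Gamma=TB^{m/2-1}$ with $m$ even.** Here $U$ has noise level $\delta B^{-m/2}$. Take $m/2-1$ traces and apply Lemma 6(a).
- **$\Gamma=TB^{m/2-1}$ with $m\ge3$ odd.** Take $(m-1)/2$ traces of $U$ to get a vector. Apply Lemma 6(b) with the tensor $U$ and $q=B^{-1/2}$.
- **$m=1$ and $\Gamma<B^{k-1}$.** Then $k\ge2$, $q_*=T^{-1/(2k-1)}$ and $I_{\rm comp}=q_*BP/T$. The vector $U$ has noise level $\delta/(q_*B)$. The tensor $V$ has noise level $\delta/(q_*BT)=\delta q_*^{2k-2}/B$. Apply Lemma 6(b) with $q=q_*$.

Every draw has bounded degree, so $F$ has degree $O(\log B)$. ∎

### 2.3 Proof of Theorem 3

(a) Fix a small $\delta>0$. Let $\tilde y$ be $y$ clipped to $[-1/\delta,1/\delta]$. Choose a bounded function $\chi$ with $\mathbb E\chi(G)=0$ and $\|\chi-h_k\|_2\le\delta$. For a unit vector $u$, define $a(u)\in\mathbb R^{IP}$ by

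$$a_{ip}(u)=\frac1{T_0}\sum_{t\le T_0}\tilde y_{it}\,\chi(u^\top x_{itp}).$$

Define $a'(u)$ from the next $T_0$ samples. Let $\hat w$ maximize $\langle a(u),a'(u)\rangle$ over a $\delta$-net of the sphere with at most $(3/\delta)^B$ points.

Condition on $v=(v_1,\dots,v_I)$. Except with probability $4/I+2\delta$, we have $\|v\|^2\ge I/2$ and $\sum_i\|v_i\|^4\le I/\delta$. Assume both, and let $\mu(u)=\mathbb E[a(u)\mid v]$.

With $y$ and $h_k$ in place of $\tilde y$ and $\chi$, this mean would be $c_k\langle u,w\rangle^kv$, where $c_k=\mathbb E[\phi h_k]$. Centered functions of different pixels are orthogonal, and $|y-\tilde y|\le\delta y^2$. Bessel's inequality and (3) therefore give

$$\|\mu(u)-c_k\langle u,w\rangle^kv\|^2\le C\delta^2\sum_i(1+\|v_i\|^4)\le C\delta\|v\|^2. \tag{9}$$

The vector $(\chi(u^\top x_{itp}))_p$ is sub-Gaussian by Hoeffding's inequality, and it stays so after multiplication by the bounded scalar $\tilde y_{it}$. Thus $e=a-\mu$ and $e'=a'-\mu$ are independent sub-Gaussian vectors with variance proxy $\rho=C_\delta/T$. Replacing each in turn by a Gaussian vector gives

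$$\mathbb E\exp(z\langle e,e'\rangle)\le(1-z^2\rho^2)^{-IP/2}\qquad(|z|<1/\rho).$$

Chernoff's bound and a union bound show that, with probability at least $1-\delta$, every net point satisfies

$$\big|\langle a,a'\rangle-\|\mu\|^2\big|\le C_\delta\Big(\|\mu\|\sqrt{B/T}+\frac{\sqrt{IPB}+B}T\Big).$$

The right side is at most $\delta\|v\|^2$ once $I\ge C'_\delta BP/T^2$, since $B/T\le BP/T^2$. Together with (9), this gives $\langle\hat w,w\rangle^{2k}\ge1-C\sqrt\delta$. Hence $\hat w\hat w^\top$ has expected squared error at most $C\sqrt\delta+8/I$, which proves (a).

(b) Given $w$ and the images, the labels of site $i$ have law $N(0,W_i+\sigma^2\mathrm{Id})$, where

$$(W_i)_{tt'}=P^{-1}\sum_p\phi(Z_{itp})\phi(Z_{it'p}).$$

Since $z-1-\log z\le(z-1)^2/z$, the Kullback–Leibler divergence of this law from $N(0,(1+\sigma^2)\mathrm{Id})$ is at most $C\|W_i-\mathrm{Id}\|^2$. Its mean is at most $CT^2/P$. The mutual information between $w$ and the data is therefore at most $CIT^2/P$.

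For a fixed unit vector $u$, we have $\mathbb E_we^{B\langle u,w\rangle^2/4}\le\sqrt2$. The Donsker–Varadhan inequality then gives

$$\mathbb E\langle\hat w,w\rangle^2\le C(1/B+I/I_{\rm stat})$$

for every unit-vector estimator $\hat w$. The least possible squared error is $1-\mathbb E\|\Sigma\|^2$, where $\Sigma$ is the posterior mean of $ww^\top$. This matrix is positive semidefinite with trace one, so $\|\Sigma\|^2\le\lambda_{\max}(\Sigma)$. Taking $\hat w$ to be its top eigenvector proves (b). ∎

## 3 Worked Examples

The table lists several indices, assuming $T\le\min\{B,P\}$. None of them needs a further condition on $P$. The last column specializes to $B=P=T=n$, where a bounded number of sites suffices statistically for any fixed accuracy.

| Index $\phi$ | $(k,m)$ | $I_{\rm stat}$ | $I_{\rm comp}$ | $I_{\rm comp}$ at $B=P=T=n$ |
|---|---|---|---|---|
| $z$ | $(1,2)$ | $BP/T^2$ | $BP/T^2$ | $1$ |
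| $(h_2+h_3)/\sqrt2$ | $(2,1)$ | $BP/T^2$ | $BP/T^{4/3}$ | $n^{2/3}$ |
| $(h_3+h_4)/\sqrt2$ | $(3,1)$ | $BP/T^2$ | $BP/T^{6/5}$ | $n^{4/5}$ |
| $(z^2-1)/\sqrt2$ | $(2,2)$ | $BP/T^2$ | $BP/T$ | $n$ |

In the last row the low-degree threshold depends on $I$ and $T$ only through $IT$. Grouping samples into larger sites adds information, but low-degree estimators gain at most logarithmic factors from it.

In the two rows with $k=2$, the gap is caused by the unknown local regressors. If the $v_i$ were given, a normalized average of $y_{it}\sum_pv_{ip}H_2(x_{itp})$ would have noise level $C/(NT)$, by the argument of Lemma 5. Lemma 6(a) would then need only $O(\log^2n)$ sites in the last column.

The second row also shows why the lower bound must address estimation directly. For independent batches, $\langle U,U'\rangle$ has mean $1$ and variance $O(1/N+\nu+B\nu^2)$, where $\nu=CP/(NT)$. If the labels are made independent of the images, it has mean $0$ and variance $O(B\nu^2)$. So $O(\sqrt n)$ sites suffice to detect the mechanism efficiently, while low-degree estimation needs about $n^{2/3}$.

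## 4 Summary and Future Directions

For Gaussian pixels, noisy labels and $2\le T\le P$, a centered polynomial index leaves the statistical cost of CMR unchanged. Under the condition on $P$ in Theorem 1, it multiplies the cost for low-degree estimators by $\Gamma$, up to logarithmic factors. Within this class of estimators, the efficiency of linear CMR therefore carries over exactly to indices with a linear component.

Several cases are not covered. Our lower bounds use label noise, so the noiseless threshold remains open. So do the regime $T>P$ and the case $P<B^{(m-m_0)/4}$, where higher powers of the labels may help. The hard local regressors have mean zero, and more favorable laws can be easier. Finally, practical water indices involve ratios and thresholds, and treating them would require a replacement for the polynomial estimates in Lemmas 1 and 2.
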